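\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{condition}[definition]{Condition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\TV}{TV}

\title{\bf Dual-Channel Tensor Neural Networks at Every Signal Strength: Sharp Core Propagation and Minimax Rates}
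\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A response often depends on a large tensor covariate only through a low-rank core and a few residual entries. Chen, Li, Zheng and Pei (2026) bound the risk of a \emph{Dual-Channel Tensor Neural Network} (DC-TNN) in this model, assuming that the loadings are strong and that the first-stage decomposition succeeds. We remove both assumptions and determine the minimax risk. Let the tensor have dimensions $D_1\ge\dots\ge D_M$, $p$ entries and loading strength $\theta$, and let the regression function be $\beta$-smooth in $d$ latent variables. For fixed ranks and sparsity, the minimax risk is of order
\[
1\wedge\Big[n^{-\frac{2\beta}{2\beta+d}}+\Big\{\frac{\sqrt{(1+D_1/n)(1+D_2/n)}}{\theta}\Big\}^{\beta\wedge1}+\frac{\log p}{n}\Big],
\]
with no logarithmic gap. The core may have any bounded distribution, and the sub-Gaussian residual may have unknown dependence. For nondegenerate cores we find a faster optimal rate, which sets in through a jump that does not occur for vector covariates. The rates are attained by DC-TNNs with a new \emph{cross-sample} first stage.
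\end{abstract}

\section{Introduction}

Imaging studies, panels of networks and multiway assays record each unit as a tensor, and a single tensor often has far more entries than there are units. Prediction remains possible when the response depends on a \emph{low-rank core} and on a few \emph{localized entries}. \citet{chen2026} introduce the DC-TNN for this setting. It estimates the core by a tensor decomposition, selects a set $\cJ$ of entries through a sparse layer, and passes both to a ReLU network. For $p=\prod_mD_m$ entries, width $W$, fixed depth and polynomially bounded weights, their main result (Theorem 5) bounds the risk, with probability $1-3e^{-t}$, by a multiple of
\begin{equation}\label{eq:old}
W^{-2\beta/d}+\gamma^{-2}\frac{\sum_m\bar R_mD_m}{p}+\frac{W^2\log n}{n}+\lambda|\cJ|+\delta_{\rm opt}+\frac tn .
\end{equation}
Here $d$ is the effective dimension, the $\bar R_m$ are working ranks, $\lambda$ is a penalty level and $\delta_{\rm opt}$ is the optimization error. We treat $\gamma$ as a constant. The second term, called \emph{core propagation}, is the price of not observing the core.

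Two hypotheses restrict \eqref{eq:old}. The loadings must be \emph{strong}: the smallest squared singular value $\theta$ of their Kronecker product is of order $p$. In addition, the loadings estimated by higher-order SVD are \emph{assumed} to align with the true ones. No lower bound is given. It is therefore left open how much an unobserved core costs when the loadings have to be learned, and how weak the loadings can be before prediction fails.

We show that, for Lipschitz regression functions, the cost is $\omega_n/\theta$, where
\begin{equation}\label{eq:omega}
\omega_n=\sqrt{(1+D_1/n)(1+D_2/n)}
\end{equation}
involves only the \emph{two longest modes}. Our contributions are the following.
\begin{itemize}
\item \emph{Cross-Sample Core Estimation.} We construct loading estimates from inner products between two blocks of the sample. They need only upper bounds on the ranks, and they cover Tucker and CP cores.
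\item \emph{Sharper Risk Bound.} Theorem~\ref{thm:main} holds at every strength, without a recovery assumption. At $\theta\asymp p$, the rate $\omega_n/\theta$ is smaller than the core term of \eqref{eq:old} by a factor of order at least $n\wedge D_1$.
\item \emph{Minimax Optimality.} Theorem~\ref{thm:minimax} matches upper and lower bounds up to constants. In particular, when $\log p=o(n)$, uniformly consistent prediction is possible if and only if $\theta/\omega_n\to\infty$.
\item \emph{A Tensor-Specific Transition.} If the second moment of the core is at least $\kappa I$, the optimal core term drops to $\theta^{-1}\{1+D_1/(n\theta\kappa)\}$ once $\theta\kappa$ exceeds a multiple of $\omega_n$. The drop is by a factor of order $1+D_2/n$.
\end{itemize}

\subsection{Related Work and Our Distinctions}

\noindent\textbf{Nonparametric regression on latent factors.}
Apart from \citet{chen2026}, the closest work is FAST-NN \citep{fan2024}, which treats vector covariates. Its upper bound is stated in terms of a projection aligned with the loadings. For strong factors it gives a factor error of order $1/p$, the error that remains when the loadings are known. \citet{bing2025} prove optimal rates for kernel ridge regression on principal components. Our second stage is the penalized estimator of \citet{fan2024} and \citet{chen2026}. The improvement of $W^{-2\beta/d}$ to $W^{-4\beta/d}$ comes from the approximation theorem of Fan and Gu, and at $\theta\asymp p$ our rate agrees with theirs up to a logarithm. \emph{What is new is the sharp core term at all strengths.} Our lower bound exceeds the known-loading error $1/\theta$ whenever $D_1\gg n$, and our upper bound can vanish where no method for unstructured loadings is uniformly consistent.

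\smallskip\noindent\textbf{Linear prediction with weak factors.}
For principal component regression, \citet{bing2021} obtain a factor error of order $(1+p/n)/\theta$ against a benchmark of order $1/\theta$. \citet{dang2026} derive minimax rates for linear prediction from noisy Gaussian vectors with $p\asymp n$. \citet{hou2026} study matrix covariates whose loadings are weak because they are sparse. We allow nonlinear responses, dense weak loadings and arbitrary ratios among $n,D_1,\dots,D_M$.

\smallskip\noindent\textbf{Subspace estimation in unbalanced dimensions.}
\citet{zhang2018} give the limits of tensor SVD. That the short side of a rectangular matrix can be recovered at a geometric-mean signal level is known from \citet{cai2018}; see also \citet{benarous2021}. The cross-data matrix is an idea of \citet{yata2010}. The scale $\sqrt{p/n}$, and lower bounds that disclose the training labels, appear for Gaussian mixtures in \citet{ndaoud2022}. We use these ideas for a different target, the core of a \emph{new} tensor, with no eigengap and without a consistent estimate of the longest loading.

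\smallskip\noindent\textbf{Organization.}
Section~\ref{sec:model} sets out the model and Section~\ref{sec:train} the estimator. Section~\ref{sec:theory} states and interprets the guarantees, and Section~\ref{sec:conc} lists what remains open. All proofs are in the appendices.

\section{Structured Modeling of Tensor Data}\label{sec:model}

\subsection{Core--Refinement Representation}

Let $\mathcal X=\mathcal C\times_{m=1}^MA_m+\mathcal V$, with $A_m\in\RR^{D_m\times R_m}$, $M\ge2$ and $D_1\ge\dots\ge D_M$. Vector covariates are the case $D_2=1$. Let $z\in\RR^r$ collect the free entries of the core $\mathcal C$. These are all $r=\prod_mR_m$ entries of a Tucker core, or the $r=R$ superdiagonal entries of a CP core. After vectorization the model reads
\begin{equation}\label{eq:model}
x=Az+v\in\RR^p,\qquad y=f^*(z,v_{\cJ})+\varepsilon,
\end{equation}
where $A$ consists of the corresponding $r$ columns of $A_1\otimes\dots\otimes A_M$. As in \citet{chen2026}, a predictor $g$ has risk
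\[
\cR(g)=\EE\,|g(x)-f^*(z,v_{\cJ})|^2,
\]
with the expectation taken over a new observation. We write $\|\cdot\|$ for the Euclidean and operator norms. All projections are orthogonal.

\subsection{Dual-Channel Architecture}

A DC-TNN receives an estimated core $\mathcal X\times_m\hat A_m^\top$ and a refinement $\Theta x$, with $\Theta\in\RR^{\bar K\times p}$. The vectorized core input is $\hat A^\top x$, where $\hat A=\hat A_1\otimes\dots\otimes\hat A_M$. Each layer updates both channels by affine functions of both channels, followed by a ReLU. Stacking the channels gives the following description.

\begin{definition}[DC-TNN class]
$\mathcal F(L,W,B)$ is the class of fully connected ReLU networks of the two inputs, with $L$ hidden layers of total width $W$, parameters bounded by $B$ in absolute value, and output truncated to $[-b,b]$. Here $b\ge1$ is a fixed constant.
\end{definition}

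\section{Training with Cross-Sample Core Estimation}\label{sec:train}

We observe $3n$ independent copies of $(x,y)$, $n\ge2$, in three blocks of size $n$. The covariates of the first two blocks are the columns of the $p\times n$ matrices
\[
X=AZ+V,\qquad X'=AZ'+V'.
\]
We first estimate modes $2,\dots,M$, summing over the longest mode instead of searching it. Call a projection \emph{elementary} if it has the form $P=I_{D_1}\otimes u_2u_2^\top\otimes\dots\otimes u_Mu_M^\top$ with unit vectors $u_k$. For $m\ge2$ and a projection $\Pi$ on $\RR^{D_m}$, put
\[
\Phi_m(\Pi)=\max\big\{\|X^\top PX'\|:\ P\text{ elementary},\ \Pi u_m=0\big\},
\]
with $\max\emptyset=0$. This measures the signal that both blocks share and that $\Pi$ misses. Because the blocks are independent, the residual covariance does not bias $X^\top PX'$.

\begin{algorithm}[ht]
\caption{Two-Stage Training with Cross-Sample Core Estimation}\label{alg}
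\DontPrintSemicolon
\KwIn{Three blocks of data; working ranks $R_m\le\bar R_m\le D_m$, with $\bar r=\prod_m\bar R_m$; network parameters $\bar K,L,W,B$; penalty parameters $\lambda,\tau$}
\KwOut{Predictor $\hat g(x)=\hat f(\hat A^\top x,\hat\Theta x)$}
For $m\ge2$, let $\hat P_m=\hat A_m\hat A_m^\top$ minimize $\Phi_m$ over projections of rank $\bar R_m$, with $\hat A_m$ orthonormal. Set $\hat P=I_{D_1}\otimes\hat P_2\otimes\dots\otimes\hat P_M$.\;
Let $\Omega$ project $\RR^n$ onto the span of the $2\bar r$ leading left singular vectors of $X^\top\hat PX'$ and the $\bar r$ leading right singular vectors of $\hat PX$ (all of them if there are fewer).\;
Let $\hat A_1$ be an orthonormal basis for the span of the mode-1 fibers of the tensors $\hat PX\Omega w$, $w\in\RR^n$.\;
On the third block, let $(\hat f,\hat\Theta)$ minimize, up to $\delta_{\rm opt}$,
\[
\frac1n\sum_{i=1}^n\{y_i-f(\hat A^\top x_i,\Theta x_i)\}^2+\lambda\pen(\Theta),\qquad \pen(\Theta)=\sum_{j,l}\Big(\frac{|\Theta_{jl}|}{\tau}\wedge1\Big),
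\]
over $f\in\mathcal F(L,W,B)$ and $\Theta\in\RR^{\bar K\times p}$.\;
\end{algorithm}

The projection $\Omega$ has rank at most $3\bar r$, and each tensor in Step 3 has mode-1 rank at most $\bar r$. Hence $\hat A$ has at most $3\bar r^3$ orthonormal columns, and $\col(\hat PX\Omega)\subset\col(\hat A)$.

\section{Statistical Guarantees for Prediction}\label{sec:theory}

\subsection{Model Formulation and Assumptions}

Fix $\beta>0$ and an integer $0\le s\le\bar K$. The effective dimension is $d=r+s$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $M,\bar r,\bar K,L,\beta,b$.

\begin{condition}[Core and loadings]\label{c1}
$\|z\|_\infty\le1$ and $\EE zz^\top\succeq\kappa I$, where $\kappa=0$ is allowed. Moreover $\sigma_{\min}^2(A)\ge\theta>0$, $\|A\|\le b\sqrt p$, and the rows $A_{\cJ}$ have entries in $[-b,b]$.
\end{condition}

\begin{condition}[Residual and noise]\label{c2}
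$\EE e^{\langle u,v\rangle}\le e^{\|u\|^2/2}$ for all $u\in\RR^p$. Moreover $|\cJ|\le s$, $\|v_{\cJ}\|_\infty\le b$, and $\EE(e^{h\varepsilon}\mid z,v)\le e^{b^2h^2/2}$ for all $h\in\RR$.
\end{condition}

\begin{condition}[H\"older smoothness]\label{c3}
After adding $s-|\cJ|$ unused arguments, $f^*$ belongs to the class $\mathcal H$ of functions on $[-b,b]^d$ with the following properties. The derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $b$, and those of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $b$.
\end{condition}

\begin{remark}
The residual scale is normalized to one, so $\theta$ is a signal-to-noise ratio. Strong and weak loadings may coexist, the entries of $v$ may be dependent and heteroskedastic, and $v$ may depend on $z$. Joint sub-Gaussianity is our form of weak dependence. It is more than a bound on covariances.
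\end{remark}

\subsection{Finite-Sample Risk Bounds for DC-TNN}

With $\omega_n$ from \eqref{eq:omega} and a large constant $C_*\ge1$, define
\begin{equation}\label{eq:rho}
\rho_n=\begin{cases}
\omega_n/\theta,&\theta\kappa<C_*\omega_n,\\[2pt]
\theta^{-1}\{1+D_1/(n\theta\kappa)\},&\theta\kappa\ge C_*\omega_n.
\end{cases}
\end{equation}
Since $D_1/n\le\omega_n^2$, we always have $\rho_n\le2\omega_n/\theta$.

\begin{theorem}[Risk of the DC-TNN at every signal strength]\label{thm:main}
Assume Conditions~\ref{c1}--\ref{c3}. Fix a depth $L\ge L_0(\beta,d,b)$ and suppose that, for a large constant $C_1$,
\begin{equation}\label{eq:tune}
C_1\le W\le n,\qquad B\ge n^{C_1},\qquad\lambda\ge\frac{C_1\log(np)}{n},\qquad\tau^{-1}\ge(BW)^{L+1}np.
\end{equation}
For every $t>0$, with probability at least $1-2e^{-t}$, the output of Algorithm~\ref{alg} satisfies
\[
\cR(\hat g)\lesssim\underbrace{W^{-4\beta/d}}_{\text{approximation}}
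+\underbrace{\Big(\rho_n+\frac{\log n+t}{n}\Big)^{\beta\wedge1}}_{\text{core propagation}}
+\underbrace{\frac{W^2\log n}{n}+\lambda|\cJ|}_{\text{complexity}}+\delta_{\rm opt}.
\]
\end{theorem}

\noindent\textbf{Error Decomposition and Interpretation.}
The two stages interact through a single quantity,
\[
\cE(\hat A)=\inf_{\|\Psi\|\le n}\EE\big[\|z-\Psi\hat A^\top x\|^2\wedge1\big].
\]
It measures how well \emph{some} linear map reads the core from the estimated core. The network learns this map, so the first stage does not have to. The theorem follows from the next two propositions.

\begin{proposition}[Core recovery]\label{p:core}
Under Conditions~\ref{c1} and~\ref{c2}, Steps 1--3 give $\cE(\hat A)\lesssim\rho_n+(\log n+t)/n$ with probability at least $1-e^{-t}$.
\end{proposition}

\begin{proposition}[Arbitrary loadings]\label{p:oracle}
Assume the hypotheses of Theorem~\ref{thm:main}. Run Step 4 with any $\hat A$ that has at most $3\bar r^3$ orthonormal columns and is independent of the third block. With probability at least $1-e^{-t}$,
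\[
\cR(\hat g)\lesssim W^{-4\beta/d}+\cE(\hat A)^{\beta\wedge1}+\frac{W^2\log n+t}{n}+\lambda|\cJ|+\delta_{\rm opt}.
\]
\end{proposition}

\begin{remark}
The proof of Proposition~\ref{p:oracle} uses sub-Gaussianity of $v$ only entry by entry, so it covers bounded residuals under any dependence. If $G=\hat A^\top A$ has a left inverse with $\|G^\dagger\|\le n$, then $\cE(\hat A)\le\|G^\dagger\|^2\,\EE\|\hat A^\top v\|^2$. This is the quantity that \citet{chen2026} propagate, so any bound on it under their assumptions can be inserted.
\end{remark}

\subsection{Optimal Rates and Effective Dimension}

In this subsection $1\le s\le p$, so $d\ge2$ and $(\log n/n)^{\beta\wedge1}\lesssim n^{-2\beta/(2\beta+d)}$. Integrating Theorem~\ref{thm:main} over $t$ gives the following rate.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:main}, take $W\asymp(n/\log n)^{d/(4\beta+2d)}$, $\lambda\asymp\log(np)/n$ and $\delta_{\rm opt}\le1/n$. Then
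\[
\EE\cR(\hat g)\lesssim(\log n/n)^{\frac{2\beta}{2\beta+d}}+\rho_n^{\beta\wedge1}+\frac{\log p}{n}.
\]
\end{corollary}

Let $\mathfrak P(\theta,\kappa)$ be the set of models \eqref{eq:model}, with given dimensions, ranks and core type, that satisfy Conditions~\ref{c1}--\ref{c3}.

\begin{theorem}[Minimax rate]\label{thm:minimax}
There is a constant $c_*\in(0,1)$ such that the following holds. Let $0<\theta\le b^2\prod_m\lfloor D_m/R_m\rfloor$ and $0\le\kappa\le1/3$. Suppose that $\theta\kappa\le c_*\omega_n$, which always holds for $\kappa=0$, or that $\theta\kappa\ge C_*\omega_n$. Then
\[
\inf_{\hat g}\sup_{\mathfrak P(\theta,\kappa)}\EE\cR(\hat g)\asymp
1\wedge\Big\{n^{-\frac{2\beta}{2\beta+d}}+\rho_n^{\beta\wedge1}+\frac{\log p}{n}\Big\},
\]
where the infimum is over all estimators. The rate is attained, without knowledge of $\theta$ or $\kappa$, by Steps 1--3 followed by least squares over a finite family of DC-TNNs.
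\end{theorem}

\begin{remark}
Condition~\ref{c1} forces $\theta\le b^2p$, so the theorem covers the whole range of strengths up to a constant. The lower bound on the core term uses orthogonal loadings with bounded entries and independent Gaussian residuals. It holds even if all training cores are disclosed.
\end{remark}

\subsection{Why Tensor Structure Improves Prediction}

We take $\beta\ge1$ in this discussion.

\smallskip\noindent\textbf{Comparison with Vectorization.}
With dimensions $(p,1)$ and $\kappa=0$, Theorem~\ref{thm:minimax} gives the core term $\theta^{-1}\sqrt{1+p/n}$ for unstructured loadings. Consider an $n\times n\times n$ covariate with $\theta=n=p^{1/3}$. The unstructured minimax risk is of constant order. The tensor core term is of order $1/n$, so prediction is as accurate, in rate, as if the core were observed.

\smallskip\noindent\textbf{Prediction without Loading Recovery.}
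Take rank one, $D_1=n^2$ and $D_2\le n$. Even with the cores and the other loadings known, estimating $A_1$ under Gaussian residuals is a mean estimation problem in dimension $n^2$ with squared signal at most $n\theta$. Consistency therefore needs $\theta\gg n$. Consistent prediction needs only $\theta\gg\sqrt n$.

\smallskip\noindent\textbf{A Jump in the Rate.}
At $\theta\kappa\asymp\omega_n$, the two lines of \eqref{eq:rho} differ by a factor of order $1+D_2/n$. For vectors they join up. Now let $D_1=D_2=D\gg n$ and $\kappa=1/3$. The risk is of constant order for $\theta\le cD/n$, while the core term is $O(n/D)$ for $\theta\ge CD/n$.

\section{Conclusion}\label{sec:conc}

For fixed ranks and sparsity, the cost of an unobserved core is governed by the loading strength and the two longest modes, and a DC-TNN attains it. Three questions remain. Steps 1 and 4 are nonconvex programs, and we make no claim about polynomial-time computation. For nondegenerate cores we locate the jump only within the window $c_*\omega_n<\theta\kappa<C_*\omega_n$. Finally, we do not treat growing ranks, or first-stage recovery when the residual has only a bounded covariance.

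\appendix
\section{Auxiliary Results}

Write $\bar\beta=\beta\wedge1$. Since $\cR(\hat g)\le4b^2$ and $\cE\le1$, we may assume $t\le n$ in all upper bounds. A failure probability $Ce^{-t}$ is reduced to $e^{-t}$ by shifting $t$, which changes only constants. We use four published facts.
\begin{itemize}
\item[(F1)] Let a class of sets have shatter coefficient $\mathbb S$ on $2n$ points, and let $\PP_n$ be the empirical measure of $n$ i.i.d.\ draws from $\PP$. With probability at least $1-e^{-t}$, every set $S$ in the class satisfies $\PP(S)\le2\PP_n(S)+\xi$ and $\PP_n(S)\le2\PP(S)+\xi$, where $\xi=4\{\log(8\mathbb S)+t\}/n$. This follows from the Vapnik--Chervonenkis relative deviation bounds \citep[Theorem 5.1]{bbl2005}.
\item[(F2)] A feed-forward network of fixed depth, with $k_1$ parameters, $k_2$ units whose activations are piecewise linear with at most three pieces, and a thresholded output, realizes at most $\exp\{Ck_1\log(2k_2\ell)\}$ labelings of $\ell$ points (\citealp{bmm1998}; \citealp[Theorem 8.8]{ab1999}).
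\item[(F3)] For $f\in\mathcal H$ and $W\ge C$, there is a ReLU network with depth at most $C$, width at most $W$ and parameters bounded by $CW^C$ that approximates $f$ uniformly on $[-b,b]^d$ within $CW^{-2\beta/d}$. Here $C=C(\beta,d,b)$ \citep[Theorem 4]{fan2024}.
\item[(F4)] $\mathcal H$ contains a sup-norm $\epsilon$-net of log-cardinality at most $C\epsilon^{-d/\beta}$ \citep{kt1959}. With uniform design on $[-1,1]^d$ and standard Gaussian errors, the minimax squared $L_2$ risk over $\mathcal H$ is at least $cn^{-2\beta/(2\beta+d)}$ \citep{stone1982}.
\end{itemize}

Let $\mathcal P$ be the set of projections $I_{D_1}\otimes P_2\otimes\dots\otimes P_M$ in which $P_m$ has rank at most $\bar R_m$. Let $Q$ project mode 1 onto $\col(A_1)$ and leave the other modes unchanged. Then $QA=A$, and $Q$ commutes with every $P\in\mathcal P$.

\begin{lemma}[Residual bounds]\label{l:noise}
For a large constant $K\ge1$, put $\eta_j^2=K(n+D_j)$ and $\Delta=\eta_1\eta_2=Kn\omega_n$. With probability at least $1-e^{-n}$, all $P\in\mathcal P$ satisfy
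\[
\|PV\|\vee\|PV'\|\le\eta_1,\qquad\|QPV\|\vee\|QPV'\|\le\eta_2,\qquad\|V^\top PV'\|\le\Delta .
\]
\end{lemma}

\begin{proof}
Each $P\in\mathcal P$ is a sum of at most $\bar r$ elementary projections, so it suffices to treat those. For unit vectors $w\in\RR^n$ and $u_2,\dots,u_M$, let $\xi(w,u)\in\RR^{D_1}$ be the contraction of the tensor $Vw$ with $u_2,\dots,u_M$. Define $\xi'$ from $V'$ in the same way. Independence of the columns gives $\EE e^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for all $a$, and likewise for $\xi'$.

The supremum of a $k$-linear form over unit spheres is at most twice its maximum absolute value over $1/(2k)$-nets. The product of these nets has log-cardinality at most $\log(1+4k)$ times the sum of the dimensions. Apply this to $\langle u_1,\xi(w,u)\rangle$. The dimensions sum to at most $C(n+D_1)$, or to at most $C(n+D_2)$ when $u_1\in\col(A_1)$. A sub-Gaussian union bound gives the first two claims.

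For the third, fix $\xi=\xi(w,u)$ and $\xi'=\xi'(w',u')$, and let $\zeta\sim N(0,I_{D_1})$ be independent of them. For $|h|\le1/2$,
\[
\EE e^{h\langle\xi,\xi'\rangle}\le\EE e^{h^2\|\xi\|^2/2}=\EE e^{h\langle\xi,\zeta\rangle}\le\EE e^{h^2\|\zeta\|^2/2}=(1-h^2)^{-D_1/2}\le e^{h^2D_1}.
\]
The choice $h=\frac12\sqrt{\ell/(\ell+D_1)}$ gives $\PP\{|\langle\xi,\xi'\rangle|>3\sqrt{\ell(\ell+D_1)}\}\le2e^{-\ell}$. The form $\langle\xi,\xi'\rangle$ is $2M$-linear, with dimensions summing to at most $2M(n+D_2)$. Take $\ell=C(n+D_2)$, apply the union bound, and use $D_2\le D_1$.
\end{proof}

The two blocks need not have comparable core covariances, because rare values may occur in only one of them. We therefore work with the set of core vectors that both can represent,
\[
\mathcal B=\{Zw:\|w\|\le1\}\cap\{Z'w':\|w'\|\le1\}.
\]
Let $H\succeq0$ be the parallel sum of $ZZ^\top$ and $Z'Z'^\top$ \citep{ad1969}, defined by
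\[
u^\top Hu=\min_{u_1+u_2=u}\big(\|Z^\top u_1\|^2+\|Z'^\top u_2\|^2\big).
\]

\begin{lemma}[Common ellipsoid]\label{l:ell}
If $\|e\|\le1$, then $H^{1/2}e\in\mathcal B$. With probability at least $1-e^{-t}$,
\[
n\,\EE[\langle u,z\rangle^2\wedge1]\le4u^\top Hu+C(\log n+t)\qquad\text{for all }u\in\RR^r.
\]
\end{lemma}

\begin{proof}
We have $\|H^{1/2}u\|\le\|Z^\top u\|\wedge\|Z'^\top u\|$, and comparing support functions gives the first claim. The sets $\{z:\langle u,z\rangle^2>a\}$ are unions of two half-spaces, so $\mathbb S\le(2n+1)^{2(r+1)}$. Apply (F1) and integrate over $a\in[0,1]$. This gives $n\EE[\langle u,z\rangle^2\wedge1]\le2\|Z^\top u\|^2+C(\log n+t)$ for all $u$, and likewise for $Z'$. For $u=u_1+u_2$ we have $\langle u,z\rangle^2\wedge1\le2\sum_{j=1}^2(\langle u_j,z\rangle^2\wedge1)$. Use $Z$ for $u_1$ and $Z'$ for $u_2$, and minimize.
\end{proof}

On the third block, put $\mu_i=f^*(z_i,v_{i,\cJ})$ and
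\[
\cL(g)=\frac1n\sum_i\big[\{y_i-g(x_i)\}^2-\varepsilon_i^2\big],\qquad
\Upsilon=\frac1n\sum_i\Big(1+\frac{\|x_i\|_1}{p}\Big)(1+|\varepsilon_i|).
\]
Since $\|x\|_1/p\le b\sqrt r+\|v\|_1/p$, both factors in each term of $\Upsilon$ have bounded sub-Gaussian norm. So $\Upsilon$ has bounded subexponential norm, and $\Upsilon\le C(1+t)$ with probability at least $1-e^{-t}$. The next lemma is a standard least squares bound.

\begin{lemma}\label{l:ls}
Let $\cG$ be a class of functions with values in $[-b,b]$. Suppose that on any $\lceil3bn^2\rceil$ pairs $(x_j,a_j)$ it produces at most $\Gamma$ vectors $(\sgn\{g(x_j)-a_j\})_j$. With probability at least $1-e^{-t}$, all $g\in\cG$ satisfy
\[
\cR(g)/4-\zeta\le\cL(g)\le3\cR(g)+\zeta,\qquad\zeta=C(\log\Gamma+\log n+t)/n.
\]
\end{lemma}

\begin{proof}
Let $\cR_n(g)=n^{-1}\sum_i\{g(x_i)-\mu_i\}^2$. The sets $\{(x,\mu):(g(x)-\mu)^2>j/n\}$, for $g\in\cG$ and integers $0\le j\le4b^2n$, have $\mathbb S\le Cn\Gamma$. For $a\in[0,4b^2]$ we have $a\le n^{-1}\sum_j\mathbf 1\{a>j/n\}\le a+1/n$. Summing (F1) over $j$ gives $\cR\le2\cR_n+\zeta$ and $\cR_n\le2\cR+\zeta$.

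Next, $\cL(g)=\cR_n(g)-2n^{-1}\sum_i\varepsilon_i\{g(x_i)-\mu_i\}$. Condition on the $(z_i,v_i)$ and put $a_i=\lfloor ng(x_i)\rfloor/n-\mu_i$. There are at most $\Gamma$ such vectors $a$. Chernoff's bound with parameter $1/(4b^2)$ and a union bound give
\[
\Big|\sum_i\varepsilon_ia_i\Big|\le\|a\|^2/8+4b^2\{\log(2\Gamma)+t\}
\]
for all of them, with probability at least $1-e^{-t}$. Moreover $\|a\|^2\le2n\cR_n(g)+2/n$, and rounding changes the cross term by at most $2\Upsilon/n$. Hence $|\cL-\cR_n|\le\cR_n/2+\zeta$. The claim follows after enlarging $C$.
\end{proof}

\section{Proof of Proposition~\ref{p:core}}

We work on the events of Lemmas~\ref{l:noise} and~\ref{l:ell}. Put $G=\hat A^\top A$. In the first three steps fix $g\in\mathcal B$, and write $g=Zw=Z'w'$ with $\|w\|,\|w'\|\le1$.

\smallskip\noindent\textbf{Step 1: The cross product detects shared signal.}
For $P\in\mathcal P$,
\begin{align}
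w^\top X^\top PX'w'&=\|PAg\|^2+\langle PAg,\,QP(Vw+V'w')\rangle+w^\top V^\top PV'w'\nonumber\\
&\ge\|PAg\|^2-2\eta_2\|PAg\|-\Delta\ \ge\ \tfrac12\|PAg\|^2-3\Delta,\label{eq:cross}
\end{align}
where the last step uses $\eta_2^2\le\Delta$.

\smallskip\noindent\textbf{Step 2: The short modes lose little signal.}
Fix $m\ge2$. If the range of $\Pi$ contains $\col(A_m)$, then every $P$ in the definition of $\Phi_m(\Pi)$ has $PA=0$. Hence $\Phi_m(\hat P_m)\le\Delta$. By \eqref{eq:cross}, $\|PAg\|^2\le8\Delta$ for every elementary $P$ with $\hat P_mu_m=0$.

Let $u_m$ run through an orthonormal basis of $(I-\hat P_m)\col(A_m)$. For $k\notin\{1,m\}$, let $u_k$ run through an orthonormal basis of $\col(A_k)$. This gives at most $\bar r$ elementary projections, and by Parseval's identity
\[
\|(Ag)\times_m(I-\hat P_m)\|_F^2=\sum_P\|PAg\|^2\le8\bar r\Delta .
\]
The projections of different modes commute, so summing over $m$ gives
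\begin{equation}\label{eq:short}
\|(I-\hat P)Ag\|^2\le8M\bar r\Delta .
\end{equation}

\smallskip\noindent\textbf{Step 3: The long mode retains enough signal.}
Let $C_0=\max(16M\bar r,144)$. We claim that
\begin{equation}\label{eq:key}
\|Ag\|^2\ge C_0\Delta\quad\Longrightarrow\quad\|Ag\|^2\le C\Big(1+\frac{\eta_1^2}{\|Ag\|^2}\Big)\|Gg\|^2 .
\end{equation}
Put $\alpha=\|\hat PAg\|$. The premise and \eqref{eq:short} give $\alpha^2\ge\|Ag\|^2/2\ge72\Delta$. The matrix $X^\top\hat PX'-V^\top\hat PV'$ has rank at most $2r$, and $\hat PX-\hat PV$ has rank at most $r$. By Weyl's inequality and the definition of $\Omega$,
\[
\|(I-\Omega)X^\top\hat PX'\|\le\Delta,\qquad\|\hat PX(I-\Omega)\|\le\eta_1 .
\]
Consider $h=\hat PX\Omega w\in\col(\hat A)$. These two bounds and \eqref{eq:cross} give
\[
\|h\|\le\|\hat PXw\|+\eta_1\le\alpha+2\eta_1,\qquad\langle h,X'w'\rangle\ge\alpha^2/2-4\Delta .
\]
Write $h=h_0+\hat PV\Omega w$ with $h_0=\hat PAZ\Omega w$. Then $h_0=Q\hat Ph_0$ and $\|h_0\|\le\alpha+3\eta_1$. Therefore
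\[
|\langle h,V'w'\rangle|\le\eta_2(\alpha+3\eta_1)+\Delta\le\alpha^2/4+5\Delta .
\]
Since $Ag=X'w'-V'w'$, we obtain $\langle h,Ag\rangle\ge\alpha^2/4-9\Delta\ge\alpha^2/8$. Consequently
\[
\|Gg\|\ge\frac{\langle h,Ag\rangle}{\|h\|}\ge\frac{\alpha^2}{8(\alpha+2\eta_1)} .
\]
Together with $\|Ag\|^2/2\le\alpha^2\le\|Ag\|^2$, this proves \eqref{eq:key}.

\smallskip\noindent\textbf{Step 4: Arbitrary cores.}
We have $\eta_1^2/\Delta=\eta_1/\eta_2\le\omega_n$ and $\Delta=Kn\omega_n$. Whether or not the premise of \eqref{eq:key} holds, every $g\in\mathcal B$ thus satisfies
\[
\theta\|g\|^2\le\|Ag\|^2\le C\omega_n(n+\|Gg\|^2).
\]
Take $g=H^{1/2}e$ with $\|e\|=1$, and put $N=nI+H^{1/2}G^\top GH^{1/2}$ and $\varrho=C\omega_n/\theta$. The display says that $H\preceq\varrho N$, that is, $\|H^{1/2}N^{-1/2}\|^2\le\varrho$. We may assume $\varrho\le1$, because $\cE\le1$. Define
\[
\Psi=H^{1/2}N^{-1}H^{1/2}G^\top .
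\]
Since $\|N^{-1/2}H^{1/2}G^\top\|\le1$, we have $\|\Psi\|^2\le\varrho$. Also $(I-\Psi G)H^{1/2}=nH^{1/2}N^{-1}$ has squared norm at most $n\varrho$. So each row $u_k^\top$ of $I-\Psi G$ satisfies $u_k^\top Hu_k\le n\varrho$.

For a new observation, $z-\Psi\hat A^\top x=(I-\Psi G)z-\Psi\hat A^\top v$, and $\EE vv^\top\preceq I$. Lemma~\ref{l:ell} now gives
\begin{equation}\label{eq:gen}
\cE(\hat A)\le2\sum_{k=1}^r\EE[\langle u_k,z\rangle^2\wedge1]+2r\|\Psi\|^2\lesssim\frac{\omega_n}{\theta}+\frac{\log n+t}{n}.
\end{equation}

\smallskip\noindent\textbf{Step 5: Nondegenerate cores.}
Let $\theta\kappa\ge C_*\omega_n$ with $C_*=8C_0K$. If $\|u\|=r^{-1/2}$, then $|\langle u,z\rangle|\le1$. Lemma~\ref{l:ell} therefore yields $\lambda_{\min}(H)\ge n\kappa/4-C(\log n+t)$. So either $\kappa\lesssim(\log n+t)/n$ or $H\succeq n\kappa I/8$.

In the first case \eqref{eq:gen} suffices, because $\omega_n/\theta\le\kappa$. In the second, each $g=H^{1/2}e$ with $\|e\|=1$ has $\|Ag\|^2\ge n\theta\kappa/8\ge C_0\Delta$. By \eqref{eq:key} and $\theta\kappa\ge1$, we get $\|g\|^2\le C\rho_n\|Gg\|^2$. By homogeneity this holds on all of $\RR^r$. Thus $G$ has a left inverse $\Psi$ with $\|\Psi\|^2\le C\rho_n$. Again we may assume $C\rho_n\le1$, and then $\cE(\hat A)\le r\|\Psi\|^2\lesssim\rho_n$. \qed

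\section{Proof of Proposition~\ref{p:oracle} and Theorem~\ref{thm:main}}\label{app:oracle}

Condition on $\hat A$.

\smallskip\noindent\textbf{Step 1: A comparison network.}
Let $\Psi$ attain $\cE(\hat A)$, and put $\hat z=\Psi\hat A^\top x$ and $\hat v=x_{\cJ}-A_{\cJ}\hat z$. Then $\hat v-v_{\cJ}=A_{\cJ}(z-\hat z)$. The vector $(\hat z,\hat v)$, padded with zeros to length $d$, equals $\Lambda(\hat A^\top x,x_{\cJ})$ for a matrix $\Lambda$ with entries bounded by $Cn$. The map $\clip(a)=(a+b)_+-(a-b)_+-b$ projects each coordinate onto $[-b,b]$ and takes one hidden layer.

Let $f^\dagger$ approximate $f^*$ as in (F3), and let $g_0(x)$ be the truncation of $f^\dagger(\clip\Lambda(\hat A^\top x,x_{\cJ}))$. After padding the depth by $a=a_+-(-a)_+$, this is a network in $\mathcal F(L,W,B)$ whose selector has penalty at most $|\cJ|$. Functions in $\mathcal H$ satisfy $|f(a)-f(a')|\le C(\|a-a'\|\wedge1)^{\bar\beta}$. By Jensen's inequality,
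\begin{equation}\label{eq:comp}
\cR(g_0)\lesssim W^{-4\beta/d}+\cE(\hat A)^{\bar\beta}.
\end{equation}

\smallskip\noindent\textbf{Step 2: Removing small selector entries.}
Set to zero the entries of $\hat\Theta$ that are smaller than $\tau$ in absolute value, and call the resulting predictor $g^\circ$. Its selector has $\hat k\le\pen(\hat\Theta)$ nonzero entries. The network is $(BW)^{L+1}$-Lipschitz in the maximum norm, so \eqref{eq:tune} gives $|\hat g(x)-g^\circ(x)|\le\|x\|_1/(np)$. Hence
\[
\cR(\hat g)\le2\cR(g^\circ)+C/n^2,\qquad|\cL(\hat g)-\cL(g^\circ)|\le C\Upsilon/n .
\]

\smallskip\noindent\textbf{Step 3: The basic inequality.}
Let $\cG_k$ be the class of predictors whose selector has at most $k$ nonzero entries. It is a union of at most $(\bar Kp)^k$ network classes, each with at most $CW^2+k$ parameters and $CW$ units. Applying (F2) to $g(x)-a$ and to $a-g(x)$ shows that $\cG_k$ satisfies the hypothesis of Lemma~\ref{l:ls} with $\log\Gamma\le C\{W^2\log n+k\log(np)\}$.

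Apply that lemma to each $\cG_k$ with $t+k$ in place of $t$, and also to $\{g_0\}$. For $C_1$ large, with probability at least $1-Ce^{-t}$,
\begin{align*}
\cR(g^\circ)/4&\le\cL(g^\circ)+C\{W^2\log n+\hat k\log(np)+t\}/n\\
&\le\cL(\hat g)+\lambda\pen(\hat\Theta)+C(W^2\log n+t)/n\\
&\le\cL(g_0)+\lambda|\cJ|+\delta_{\rm opt}+C(W^2\log n+t)/n\\
&\le3\cR(g_0)+\lambda|\cJ|+\delta_{\rm opt}+C(W^2\log n+t)/n .
\end{align*}
With \eqref{eq:comp} and Step 2, this proves Proposition~\ref{p:oracle}. Inserting Proposition~\ref{p:core} and using $t/n\le(t/n)^{\bar\beta}$ proves Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

\subsection{Upper Bound}

Put $\epsilon=n^{-\beta/(2\beta+d)}$. By (F3) and (F4), there is a family of networks $f_j$, of log-cardinality at most $C\epsilon^{-d/\beta}=Cn\epsilon^2$, that approximates every member of $\mathcal H$ within $2\epsilon$. Let $\cG$ consist of the truncations of
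\[
x\mapsto f_j\big(\clip\Lambda(\hat A^\top x,x_S)\big),
\]
where $|S|=s$ and $\Lambda$ has entries in $(np)^{-1}\mathbb Z\cap[-Cn,Cn]$. Then $\log|\cG|\lesssim n\epsilon^2+\log(np)$.

Choose $S\supset\cJ$ and round the matrix $\Lambda$ of Appendix~\ref{app:oracle}, padded with zero columns, to this grid. Since $\EE\|x\|^2\le Cp$, rounding perturbs the argument of $f_j$ by at most $Cn^{-2}$ in mean square. As in \eqref{eq:comp}, $\min_{\cG}\cR\lesssim\epsilon^2+\cE(\hat A)^{\bar\beta}+n^{-2\bar\beta}$. By Lemma~\ref{l:ls} with $\Gamma=|\cG|$, least squares over $\cG$ has risk at most $12\min_{\cG}\cR+8\zeta$. Insert Proposition~\ref{p:core}, integrate over $t$, and use $(\log n/n)^{\bar\beta}\lesssim\epsilon^2$. The risk is also at most $4b^2$.

\subsection{Lower Bound}

It suffices to prove the bound for each of the three terms, capped at one.

\smallskip\noindent\textbf{Step 1: Loadings.}
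Let $N_m=\lfloor D_m/R_m\rfloor\ge D_m/(2R_m)$, and choose $R_m$ disjoint blocks of size $N_m$ in $\{1,\dots,D_m\}$. Let column $k$ of $U_m$ equal $N_m^{-1/2}$ on block $k$ and zero elsewhere. For $m=1,2$, multiply row $j$ of $U_m$ by a sign $\sigma_{mj}$. Put $A_m=\theta^{1/(2M)}U_m$. For all signs, $A^\top A=\theta I$, $\|A\|\le b\sqrt p$, and all entries of $A$ lie in $[-b,b]$. Throughout, $\varepsilon\sim N(0,1)$, and $z,v,\varepsilon$ are independent.

\smallskip\noindent\textbf{Step 2: The nonparametric and selection terms.}
These two arguments are classical. Fix the signs, let $(z,v)$ be uniform on $[-1,1]^{r+p}$, and disclose $(z,v)$ for every observation, including the new one. For a fixed $\cJ$ of size $s$, the remaining coordinates are independent randomness, which cannot reduce the risk by Jensen's inequality. So (F4) gives the first term.

Next consider the $p$ functions $av_j$ with $a^2=c\{1\wedge(\log p)/n\}$. Their squared $L_2$ distances are $2a^2/3$, and the Kullback--Leibler divergences between the sample laws are $na^2\le c\log p$. Fano's inequality gives the lower bound $c'a^2$ when $p\ge4$. For $p<4$ this term is dominated by the first.

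\smallskip\noindent\textbf{Step 3: Reduction of the core term to testing.}
Let the signs be independent and uniform. Take $v\sim N(0,I)$, $\cJ=\emptyset$ and $f^*(z)=\frac12\sgn(z_1)|z_1|^{\bar\beta}$, where the first coordinate is the core position $(1,\dots,1)$. Fix $\delta\in(0,1]$. With probability $1/2$ let $z$ be uniform on $\{\pm\delta e_1\}$, and otherwise uniform on $\{\pm\sqrt{2\kappa}\}^r$. These models lie in $\mathfrak P(\theta,\kappa)$, and $\|z\|^2\le a^2:=\delta^2\vee2r\kappa$.

Disclose the $3n$ training cores and condition on them. The responses then carry no further information. Let $\PP_\pm$ be the joint law of the training covariates and the new covariate, averaged over the signs, when the new core is $\pm\delta e_1$. The two targets are $\pm\delta^{\bar\beta}/2$, so the conditional Bayes risk is at least $\delta^{2\bar\beta}\{1-\TV(\PP_+,\PP_-)\}/8$.

\smallskip\noindent\textbf{Step 4: Three testing bounds.}
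We show that $\TV(\PP_+,\PP_-)\le1/2$ if, for a small absolute constant $c_0$, any one of the following holds:
\[
\text{(a) }\theta\delta^2\le c_0,\qquad
\text{(b) }n\theta^2a^2\delta^2\le c_0N_1,\qquad
\text{(c) }n\theta a^2\le c_0\sqrt{N_1N_2}.
\]
By convexity of total variation, we may condition on any of the signs.

(a) Given all signs, the Kullback--Leibler divergence is $2\theta\delta^2$. Apply Pinsker's inequality.

(b) Condition on the mode-2 signs. The mode-1 slices are then independent across the slice index $j$, and their laws under $\PP_+$ and $\PP_-$ differ only for the $N_1$ indices in block 1. Fix such a $j$. Given $\sigma_{1j}$, the stacked training slices have mean $\sigma_{1j}\nu$, and the new slice has mean $\pm\sigma_{1j}\nu_0$. Here $\|\nu\|^2\le3n\theta a^2/N_1$ and $\|\nu_0\|^2=\theta\delta^2/N_1$.

Let $q_\pm$ and $\phi_\pm$ be the densities of $N(\pm\nu,I)$ and $N(\pm\nu_0,I)$, with averages $\bar q$ and $\bar\phi$. Under $\PP_\pm$, slice $j$ has density
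\[
\tfrac12(q_+\phi_\pm+q_-\phi_\mp)=\bar q\bar\phi\pm\tfrac14(q_+-q_-)(\phi_+-\phi_-).
\]
We have
\[
\int\frac{(q_+-q_-)^2}{4\bar q}\le\int(\sqrt{q_+}-\sqrt{q_-})^2=2(1-e^{-\|\nu\|^2/2})\le\|\nu\|^2,
\]
and likewise for $\phi_\pm$. So the $\chi^2$ divergence of slice $j$ from $\bar q\bar\phi$ is at most $\|\nu\|^2\|\nu_0\|^2$. Taking the product over slices, both $\PP_+$ and $\PP_-$ have $\chi^2$ divergence at most $\exp(3n\theta^2a^2\delta^2/N_1)-1$ from one common law. The claim follows from $\TV\le\frac12\sqrt{\chi^2}$.

(c) We use the second-moment method \citep{ingster2003}. Let $\PP_0$ be the law of $3n+1$ standard Gaussian vectors, and let $\tilde A$ be an independent copy of $A$. With the sum running over all $3n+1$ cores $z^{(i)}$,
\[
1+\chi^2(\PP_\pm,\PP_0)=\EE\exp\Big(\sum_i\langle Az^{(i)},\tilde Az^{(i)}\rangle\Big).
\]
The matrix $A^\top\tilde A$ is diagonal. Its entry at core position $(k_1,\dots,k_M)$ is $\theta o_{1k_1}o_{2k_2}$, where the $o_{mk}$ are independent averages of $N_m$ uniform signs. The exponent is thus a convex combination of the variables $\ell o_{1k_1}o_{2k_2}$, with $\ell=\theta\sum_i\|z^{(i)}\|^2\le4n\theta a^2$. By convexity and the Gaussian comparison used in Lemma~\ref{l:noise},
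\[
1+\chi^2(\PP_\pm,\PP_0)\le\EE e^{\ell o_{11}o_{21}}\le\EE e^{\ell^2o_{21}^2/(2N_1)}\le\Big(1-\frac{\ell^2}{N_1N_2}\Big)^{-1/2}.
\]
The claim follows as in (b).

\smallskip\noindent\textbf{Step 5: Choice of $\delta$.}
Suppose that $\theta\kappa\le c_*\omega_n$, and take $\delta^2=1\wedge(c_*\omega_n/\theta)$. Then $\theta\delta^2\le\theta a^2\le2rc_*\omega_n$. Since $D_2\le D_1$,
\[
\omega_n\le2\max\big\{1,\ \sqrt{D_1/n},\ \sqrt{D_1D_2}/n\big\}.
\]
For small $c_*$, condition (a), (b) or (c) holds according to which entry attains the maximum. The risk is therefore at least $\delta^{2\bar\beta}/16\gtrsim1\wedge\rho_n^{\bar\beta}$.

Suppose instead that $\theta\kappa\ge C_*\omega_n$, so that $D_1/n\le(\theta\kappa)^2$. The choice $\delta^2=1\wedge(c_0/\theta)$ satisfies (a). The choice $\delta^2=cD_1/(n\theta^2\kappa)\le\kappa$ has $a^2=2r\kappa$ and satisfies (b) for small $c$. The larger of the two resulting bounds is at least a constant multiple of $1\wedge\rho_n^{\bar\beta}$. \qed

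\end{document}
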